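# A Short Proof and a Correction of the Lyapunov Bound for Learned Dynamic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned transition model is useful for long-horizon planning only if it does not amplify its own errors too quickly. Schramm, Sintov and Boularias bound the Lyapunov exponent of such a model in terms of its training error and the spacing of its data. However, they use two definitions of the exponent, which can differ in dimension two and above. For the definition in their problem statement, we prove the bound in every dimension, with a smaller constant, from one data point and one completed square. For the usual maximal exponent, which their proof uses, we show that the bound is false in every dimension above one. A short induction proves it once a missing factor is inserted. Both of our inequalities are sharp in dimension one.

## I. Introduction

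In open-loop control, a model receives its own predictions as inputs, and its Lyapunov exponent measures how quickly an early mistake grows. Training controls the values of the model at finitely many points, whereas the exponent depends on its derivatives between those points. The main theorem of Schramm, Sintov and Boularias [1, Theorem 1] connects the two, and motivates their methods for transferring models between soft robotic hands.

Their argument, the only one we know of, has two parts. The first bounds the error in the Jacobian. It takes about two dozen displayed lines, with two data points, two mean-value points and an optimized step size. The second passes from Jacobians to exponents by reordering a product of matrices, which is not valid in general.

In this paper, we replace the first part by a single application of Taylor's inequality. The idea is that a large error gradient would force a large error at a data point lying uphill. For the exponent defined in [1, Section II], the theorem then follows from the triangle inequality. For the usual maximal exponent, **the published statement is false, so it cannot be proved at full strength**. We give a counterexample and prove a corrected inequality of the same form under the same hypotheses.

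## II. Problem Statement

Let $S\subseteq\mathbb R^N$ be the state space, $f:S\to S$ the true transition function, and $\hat f:S\to S$ a model learned from data $D\subset S$. Vector norms are Euclidean and matrix norms are spectral.

As in the proof in [1], both Jacobians are evaluated along one sequence of states $x_0,x_1,\dots$. It may be a true trajectory, a predicted trajectory, or any other sequence. Write
$$J_i=f'(x_i),\quad \hat J_i=\hat f'(x_i),\quad A_n=J_{n-1}\cdots J_0,\quad \hat A_n=\hat J_{n-1}\cdots\hat J_0 .$$
Empty products are the identity. The two exponents are
$$\Lambda_f=\limsup_{n\to\infty}\frac1n\sum_{i<n}\log\|J_i\|,\qquad \lambda_f=\limsup_{n\to\infty}\frac1n\log\|A_n\|,$$
and likewise for $\hat f$. The *stepwise exponent* $\Lambda$ is the definition displayed in [1, Section II], with $|f'|$ read as the spectral norm. The *maximal exponent* $\lambda$ is the one used in [1, Section IV]. Always $\lambda\le\Lambda$, with equality when $N=1$.

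Let $r$ be the covering radius of the data, $\epsilon$ the training error, and $c$ a Lipschitz constant for the gradients. The claim in [1] is
$$\lambda_{\hat f}\le\lambda_f+\limsup_{n\to\infty}\frac1n\sum_{i<n}\log\big(1+bN\|J_i^{-1}\|\big),\qquad b=4\sqrt{6r^2c^2+\epsilon c}+10rc. \tag{1}$$
We use upper limits so that no convergence need be assumed, and we exclude right-hand sides of the form $-\infty+\infty$. The problem is to prove (1) simply where it holds, and to repair it where it does not.

## III. Related Works

### A. Derivative Bounds from Samples

Bounding a first derivative by the function and its second derivative goes back to Landau [2] and, in pointwise form, Glaeser [3]. Babenko and Vakarchuk [4] give inequalities of this type for functions on the line that are bounded on a discrete net. Narcowich, Ward and Wendland [5] give Sobolev bounds for functions with scattered zeros in several variables. Our Jacobian estimate adapts the classical Landau–Glaeser argument, also familiar from the analysis of gradient descent [6], by rounding the gradient step to a data point.

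### B. Perturbed Matrix Products

Lyapunov exponents of time-varying linear systems need not depend continuously on the coefficients. Sufficient conditions for continuity in discrete time are given in [7]. Our induction is a form of the standard variation-of-constants and Gronwall argument. Our counterexample uses the well-known square-root splitting of the eigenvalues of a perturbed Jordan block [8].

### C. Exponents of Learned Models

Berry and Das [9] study the gap between the top exponents of a system and of its reconstruction, including upper semicontinuity. Corollary 3 below uses the standard blocking argument for semicontinuity. Kang, Nguyen and Bui-Thanh [10, Appendix E] show numerically that the exponent of a learned Jacobian field depends on the trajectory along which it is evaluated. The same distinction matters in Section V.

## IV. Proposed Analysis

We first bound the Jacobian error, and then follow its effect on each exponent.

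**Definitions.** Let
$$\rho=\sqrt{r^2+\epsilon/c},\qquad \beta=2c\rho\sqrt N .$$
Since $b\ge4c\rho$, we have
$$2\sqrt N\,\beta\le bN. \tag{2}$$
Call $x$ *interior* if $S$ contains a ball about $x$ of radius greater than $\rho$. For $n\ge i$, let $A_{n,i}=J_{n-1}\cdots J_i$, and put
$$\kappa_i=\sup_{n\ge i}\frac{\|A_{n,i}\|\,\|A_i\|}{\|A_n\|}.$$
This number measures the loss from splitting the true Jacobian product at time $i$. For invertible Jacobians, $A_{n,i}=A_nA_i^{-1}$, so $1\le\kappa_i\le\|A_i\|\|A_i^{-1}\|<\infty$.

**Assumptions.**

1. Every point of $S$ is within distance $r>0$ of a point of $D$.
2. On $D$, each coordinate of $\hat f-f$ has absolute value at most $\epsilon$.
3. Each coordinate of $f$ and of $\hat f$ has a $c$-Lipschitz gradient, with $c>0$.
4. $S$ is convex, each $x_i$ is interior, and each $J_i$ is invertible.

Assumptions 1–3 are those stated in [1], and Assumption 4 records what its proof uses. That proof assumes invertibility and applies the mean value theorem between data points. It also treats only states within $r$ of a data point whose ball of radius $r+\sqrt{6r^2+\epsilon/c}$ lies in $S$. All such states are interior in our sense.

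**Theorem 1.** *Under these assumptions,*
$$\Lambda_{\hat f}\le\Lambda_f+\limsup_{n\to\infty}\frac1n\sum_{i<n}\log\big(1+\beta\|J_i^{-1}\|\big), \tag{3}$$
$$\lambda_{\hat f}\le\lambda_f+\limsup_{n\to\infty}\frac1n\sum_{i<n}\log\big(1+\beta\kappa_{i+1}\|J_i^{-1}\|\big). \tag{4}$$

*Proof.* **The Jacobian error.** Let $x$ be interior and let $h$ be a coordinate of $\hat f-f$, with its sign chosen so that $h(x)\ge0$. Since $\nabla h$ is $2c$-Lipschitz, Taylor's inequality gives
$$h(x+z)\ge\nabla h(x)\cdot z-c\|z\|^2\qquad(x+z\in S). \tag{5}$$

Suppose that $\|\nabla h(x)\|>2c\rho$, and let $u$ be the unit vector along $\nabla h(x)$. Take $t>\rho$ close enough to $\rho$ that $2ct\le\|\nabla h(x)\|$ and $x+tu\in S$. Choose a data point $x+z$ with $\|z-tu\|\le r$. Then $u\cdot z\ge t-r>0$, and so
$$h(x+z)\ge2ct\,u\cdot z-c\|z\|^2=c\big(t^2-\|z-tu\|^2\big)>c(\rho^2-r^2)=\epsilon .$$
This contradicts Assumption 2. Hence each of the $N$ rows of $E_i=\hat J_i-J_i$ has norm at most $2c\rho$, and $\|E_i\|\le\beta$.

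**The stepwise exponent.** Since $\|J_i\|\|J_i^{-1}\|\ge1$,
$$\|\hat J_i\|\le\|J_i\|+\beta\le\|J_i\|\big(1+\beta\|J_i^{-1}\|\big).$$
Taking logarithms and averaging proves (3).

**The maximal exponent.** We replace the true factors by the learned ones, one at a time. Put
$$q_i=\sup_{n\ge i}\frac{\|A_{n,i}\hat A_i\|}{\|A_n\|},$$
so that $q_0=1$. Taking $n=i$ gives $\|\hat A_i\|\le q_i\|A_i\|\le q_i\|J_i^{-1}\|\|A_{i+1}\|$. For $n>i$,
$$A_{n,i+1}\hat A_{i+1}=A_{n,i}\hat A_i+A_{n,i+1}E_i\hat A_i .$$
Taking norms and dividing by $\|A_n\|$ gives $q_{i+1}\le q_i\big(1+\beta\kappa_{i+1}\|J_i^{-1}\|\big)$. Therefore
$$\|\hat A_n\|\le q_n\|A_n\|\le\|A_n\|\prod_{i<n}\big(1+\beta\kappa_{i+1}\|J_i^{-1}\|\big),$$
which proves (4). $\square$

**Corollary 2.** *The published inequality (1) holds for the stepwise exponent in every dimension. It holds for the maximal exponent in each of the following cases:*

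- *(a) $\kappa_i\le2\sqrt N$ for all $i$;*
- *(b) $N=1$, or each $J_i$ is a multiple of an orthogonal matrix, or all $J_i$ equal one normal matrix;*
- *(c) the matrices $J_0,\hat J_0,J_1,\hat J_1,\dots$ commute with one another.*

*Proof.* The first claim and (a) follow from (2) and Theorem 1. In case (b), $\|A_n\|=\|A_{n,i}\|\|A_i\|$, so $\kappa_i=1$. In case (c),
$$\hat A_n=A_n\prod_{i<n}\big(I+E_iJ_i^{-1}\big), \tag{6}$$
and we take norms, using $\|E_i\|\le\beta\le bN$. $\square$

The invalid step in [1] is to bound the growth of the left side of (6) by that of the right side without any commutation hypothesis. Whenever that step happens to hold, our estimate $\|E_i\|\le\beta$ gives (1) just as in case (c).

**Remarks on the domain.** With the published constant, Assumption 4 can be relaxed in two ways. In both, Theorem 1 holds with $bN$ in place of $\beta$, because its last two steps use only the bound on $\|E_i\|$.

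*Nonconvex domains.* Suppose only that $S$ contains the closed ball of radius $R=\sqrt{6r^2+\epsilon/c}$ about each $x_i$, as it does in [1]. Take $t=R-r$ when choosing the data point. Then $\|z\|\le R$, so (5) applies inside this ball, and $u\cdot z\ge R-2r$. Thus
$$\|\nabla h(x_i)\|\le\frac{\epsilon+cR^2}{R-2r}=c\,\frac{2R^2-6r^2}{R-2r}\le c(4R+10r)=b .$$
The last inequality is equivalent to $R^2+Rr\ge7r^2$, which holds since $R\ge\sqrt6\,r$.

*Boundary states.* If $S$ is a box with all sides longer than $2\rho$, the $x_i$ need not be interior. Every state is within $\rho\sqrt N$ of the closure of the set of interior points. Assumption 3 therefore gives $\|E_i\|\le2c\rho(1+\sqrt N)\sqrt N\le bN$.

Theorem 1 compares the two maps along a common sequence. To compare predicted trajectories with true trajectories, we use the worst-case growth rate
$$\lambda_f^*=\inf_{m\ge1}\frac1m\log\sup_{x\in S}\|(f^m)'(x)\| .$$

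**Corollary 3.** *Fix a compact convex $S$, the map $f$, the constant $c$, and $\mu>\lambda_f^*$. If Assumptions 1–3 hold and $\rho$ is small enough, then $\lambda_{\hat f}\le\mu$ along every trajectory of $\hat f$ consisting of interior points.*

*Proof.* Choose $m$ with $\sup_S\|(f^m)'\|<e^{m\mu}$. Implied constants below depend only on $f,c,N,m$. At an interior point $x$, the gradient bound and Taylor's inequality to a data point within $r$ give
$$|h(x)|\le\epsilon+2c\rho r+cr^2\le3c\rho^2$$
for each coordinate $h$ of $\hat f-f$. So the trajectory satisfies $x_{i+1}=f(x_i)+O(\rho^2)$.

Since $f$ is Lipschitz, $x_{i+j}=f^j(x_i)+O(\rho^2)$ for $j<m$. Since $f'$ is Lipschitz and $\|E_{i+j}\|\le\beta$, we get $\hat J_{i+j}=f'(f^j(x_i))+O(\rho)$. By the chain rule,
$$\hat J_{i+m-1}\cdots\hat J_i=(f^m)'(x_i)+O(\rho).$$
For small $\rho$, every such block has norm at most $e^{m\mu}$. The product $\hat A_n$ consists of $\lfloor n/m\rfloor$ blocks and fewer than $m$ bounded factors, so $\lambda_{\hat f}\le\mu$. $\square$

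## V. Evaluation

We test the statements on four examples that can be solved exactly.

**The published bound fails for the maximal exponent.** Let $k\ge10^4$ be an integer and $\delta=1/(\pi k)$. On $S=[-1,1]^2$, take the grid $D=S\cap k^{-1}\mathbb Z^2$ and the maps
$$f(u,v)=\tfrac13(u+v,\;v),\qquad \hat f(u,v)=\tfrac13\big(u+v,\;v+\delta^2\sin(u/\delta)\big).$$
Both multiply the maximum norm of a state by at most $2/3$. They therefore map $S$ into itself, and all their trajectories converge to the origin. The assumptions hold along the common trajectory $x_i=0$, with $\epsilon=0$, $c=1/3$ and $r=\pi\delta/\sqrt2$. The Jacobians there are
$$J=\frac13\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad \hat J=\frac13\begin{pmatrix}1&1\\\delta&1\end{pmatrix},$$
with spectral radii $1/3$ and $(1+\sqrt\delta)/3$. Hence
$$\lambda_{\hat f}-\lambda_f=\log(1+\sqrt\delta).$$

On the other hand, $b=(4\sqrt6+10)rc<15\delta$ and $\|J^{-1}\|=3(1+\sqrt5)/2<5$. Inequality (1) would give $\sqrt\delta<150\delta$. This is false, since $1/\sqrt\delta>177$.

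The failure does not depend on the trajectory. For any $\eta\in(0,1)$ and any sequence tending to the origin, $\hat J_i$ eventually lies entrywise between the positive matrices $(1-\eta)\hat J$ and $(1+\eta)\hat J$. The spectral norm is monotone on nonnegative matrices, and the finitely many earlier factors are invertible. So the two exponents take the same values as above along every trajectory of either map.

Letting $k\to\infty$ shows that no constant multiple of $b$, and no other fixed matrix norm, can rescue (1). For $N>2$, append coordinates that both maps divide by $3$, and use the grid in $[-1,1]^N$. The gap is unchanged, while the error term in (1) is still $O(\delta)$.

**Theorem 1 is sharp in dimension one.** Suppose $c\rho<1/2$. On $S=[-2\rho,2\rho]$, let
$$h(x)=cx(2\rho-|x|),\qquad f(x)=\tfrac12\big(x-h(x)\big),\qquad \hat f(x)=\tfrac12\big(x+h(x)\big).$$
Both maps fix $0$ and have $c$-Lipschitz derivatives with values in $(0,1)$. We have $|h(x)|=c\big(\rho^2-(|x|-\rho)^2\big)$, which exceeds $\epsilon$ only on the open intervals of radius $r$ about $\pm\rho$. A finite $D$ with covering radius $r$ can avoid these intervals. Along $x_i=0$ we have $\hat J_i=J_i+\beta$, so (3) and (4) are equalities.

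**Some condition on the domain is needed.** On $[-1,1]$, let $f(x)=x/2$ and $\hat f(x)=3x/4$, and fix $D$. Assumption 3 holds for every $c>0$. As $c\to0$ we have $b\to0$, while the exponents differ by $\log(3/2)$.

**A common start state is not enough.** On $[-4,4]$, let
$$f(x)=x+\tfrac12\sin x,\qquad \hat f(x)=x+\tfrac12\sin(x-\delta),\qquad 0<\delta<\tfrac12 .$$
Both maps are increasing and move the endpoints inward. We can take $c=1/2$ and $r,\epsilon\le\delta$. Since $f'\ge1/2$, the error term in (1) tends to zero with $\delta$.

The state $x_0=\delta$ is fixed by $\hat f$, with derivative $3/2$. Its trajectory under $f$ converges to $\pi$, where the derivative is $1/2$. If each exponent is computed along its own map's trajectory, the gap is thus $\log3$, and (1) fails even for $N=1$.

From $x_0=0$ the roles are reversed: $f$ fixes $0$, while the trajectory of $\hat f$ converges to $\delta-\pi$. The gap is $-\log3$ for every $\delta$. Under this reading, the pointwise convergence claimed in [1, Corollary 2] also fails. Corollary 3 is a one-sided replacement.

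## VI. Conclusion

Dense data and small training error control the Jacobian of a smooth learned model, and one completed square is enough to show it. This proves the bound of [1], with a smaller constant, for the stepwise exponent in every dimension and for the maximal exponent in dimension one. In higher dimensions the bound for the maximal exponent is false, and it becomes true after inserting the factors $\kappa_i$. These factors can grow with $i$, in which case (4) may be uninformative. Estimating them for real underactuated hands is a natural next step.
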